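# A Short Convergence Proof for Teams of Pursuit Automata

Claude

*Autonomous unpublished manuscript*

*Abstract* — **A short proof is given of the theorem of Mukhopadhyay and Thathachar that a team of learning automata with a common payoff is ε-optimal under the pursuit algorithm. An exponential weight is attached to each combination of actions. The sum of the weights decreases in the mean, and whenever it is below one, every automaton pursues its optimal action. No sampling lemma, law of large numbers, or martingale convergence theorem is needed. The algorithm is unmodified and its learning parameter is constant. The proof also gives an explicit error bound that holds at all sufficiently late instants simultaneously.**

## I. Introduction

A cooperative game of learning automata is one in which several players choose actions repeatedly and all receive the same random payoff. Each tuple $i=(i_1,\dots,i_N)$ of actions has an unknown reward probability $d_i$. The team has to find the tuple $m$ for which

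$$d_m=\max_i d_i .$$

The pursuit algorithm of Thathachar and Sastry [2] estimates the reward probabilities and moves the action probabilities a fraction $\lambda$ of the way toward the action that currently looks best. Building on [3], Mukhopadhyay and Thathachar [1] extended it to teams in order to learn Boolean functions. Their main theorem asserts that the team is ε-optimal.

The argument in [1] has three parts. A sampling lemma says that every tuple is tried many times. The law of large numbers is then applied to the estimates. Finally, martingale convergence is applied to the action probabilities. The finite time analysis of a single automaton by Rajaraman and Sastry [4] has a similar plan.

Martin and Tilak [5] found a gap in proofs of this kind. The estimates are shown to be correctly ranked with high probability *at each* late instant, whereas the last part needs them to be correctly ranked *at all* late instants together. The same step occurs in [1].

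Two repairs are closest to the present work. Both treat a single automaton, and both alter the algorithm. The first, in [5], lets $\lambda$ decrease to zero. It combines Hoeffding's inequality, a comparison of moment generating functions, and the convergence of an infinite series; the series diverges when $\lambda$ is constant. The second, by Zhang, Granmo, Oommen, and Jiao [6], adds absorbing barriers and uses submartingale convergence and the theory of regular functions.

The proof given here treats the original team algorithm, and rests on a one-step inequality for a single sum of exponentials.

The tools are classical. Stopping a nonnegative supermartingale goes back to Ville [7], and its use with exponential weights is surveyed in [8]. Such weights are standard for adaptively sampled rewards [9]. Adding exponentials so that a total below one excludes every bad event is familiar from pessimistic estimators [10]. The lower bound on action probabilities used below appears in [1], and the final geometric decay is the usual monotonicity step [4], [5]. The nearest relative of our one-step inequality in the work on pursuit is [5, Lemma 4], which bounds an exponential moment of the number of trials alone. The contribution here is to include the rewards in that exponent and sum over tuples, so that one calculation handles sampling, accuracy, and uniformity in time.

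## II. Learning Automata Model

The game is that of [1], with the following notation.

1) There are $N$ automata $A^1,\dots,A^N$, and $A^n$ has actions $1,\dots,r_n$. The number of tuples is $r=r_1\cdots r_N$. We take $r\ge2$, since otherwise there is nothing to learn.

2) At instant $k=0,1,2,\dots$, the action probability vector of $A^n$ is $p^n(k)$. The team plays a tuple $a(k)$ and receives a payoff $B(k)\in\{0,1\}$. The history before this play is denoted by $\mathcal F_k$.

3) Given the history, the automata choose independently:
$$P_i(k):=\operatorname{Prob}[a(k)=i\mid\mathcal F_k]=\prod_{n=1}^N p^n_{i_n}(k).$$

4) The initial vectors are fixed and exclude no action, so $q:=\min_i P_i(0)>0$. For the usual uniform start, $q=1/r$.

5) The environment is stationary:
$$E[B(k)\mid \mathcal F_k,\ a(k)=i]=d_i .$$

6) As assumed in [1], the optimal tuple $m=(m_1,\dots,m_N)$ is unique. We write
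$$\Delta=d_m-\max_{i\ne m}d_i\in(0,1].$$

In the Boolean problem of [1], each automaton chooses the coefficient of one minterm, and $m$ lists the true coefficients.

## III. Pursuit Algorithm and Its Convergence

### A. Algorithm

Let $Z_i(k)$ be the number of plays of tuple $i$ before instant $k$, and let $R_i(k)$ be the total payoff from those plays. The estimate of $d_i$ is

$$\hat d_i(k)=R_i(k)/Z_i(k).$$

It may be given any value while $Z_i(k)=0$. Automaton $A^n$ rates its action $j$ by

$$\hat E^n_j(k)=\max_{i:\ i_n=j}\hat d_i(k). \tag{1}$$

It takes an index $H_n(k)$ with the highest rating, breaking ties by any rule, and sets

$$p^n(k+1)=(1-\lambda)\,p^n(k)+\lambda\, e_{H_n(k)} . \tag{2}$$

Here $e_j$ is the $j$th unit vector and $\lambda\in(0,1)$ is constant.

### B. Theorem 1

*The team is ε-optimal, whatever the stationary environment of Section II. That is, for any $\varepsilon,\delta\in(0,1)$ there is $\lambda^*>0$ such that each $\lambda\in(0,\lambda^*)$ admits a finite $K_0$ with*

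$$\operatorname{Prob}\big[\,|p^n_{m_n}(k)-1|<\varepsilon\ \text{ for all } k>K_0 \text{ and all } n\,\big]>1-\delta . \tag{3}$$

*Explicitly, with*

$$c=\frac{q\Delta^2}{64N},\qquad T=\Big\lceil \frac1{2N\lambda}\Big\rceil, \tag{4}$$

*one may take*

$$\lambda^*=\frac{c}{\ln(r/\delta)},\qquad K_0=T+\frac{1}{\lambda}\ln\frac1\varepsilon . \tag{5}$$

### C. Proof

The Appendix contains the complete argument. It uses no result from the references.

### D. Comments

1) Statement (3) implies the conclusion of [1, Theorem 1], which concerns each $k$ and $n$ separately.

2) The wording in [1] introduces $K_0$ together with $\lambda^*$. It must be understood as allowing $K_0$ to depend on $\lambda$, because it is otherwise false. Indeed, (2) gives
$$p^n_{m_n}(k)\le p^n_{m_n}(0)+k\lambda$$
on every sample path. If $\varepsilon<1-p^n_{m_n}(0)$, the required accuracy is therefore impossible until $k>(1-\varepsilon-p^n_{m_n}(0))/\lambda$. This also shows that the order $1/\lambda$ of $K_0$ in (5) cannot be improved.

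3) Uniqueness of $m$ serves only to name the limiting action. Suppose that several tuples, but not all, are optimal. Let $\Delta$ be the gap between the two largest distinct values of $d_i$, and put $s_i=-1$ in the Appendix for every optimal $i$. The same proof gives (3), with $p^n_{m_n}(k)$ replaced by the total probability of those actions of $A^n$ that occur in an optimal tuple.

## IV. Conclusion

The ε-optimality of a team of pursuit automata has been derived from a single inequality, (8) below. This has three advantages over the earlier arguments.

The first is economy. We never estimate how often a tuple has been played, or how far $\hat d_i$ is from $d_i$. An untried tuple and a misjudged tuple both have weight at least one, so one bound excludes both.

The second is that no limit theorem is involved. Stopping the sum of the weights controls the whole future at once. This removes the infinite series of [5] and the regular functions of [6], together with the changes to the algorithm made there.

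The third is an explicit guarantee: by (9) below, the team fails to converge to $m$ with probability at most $re^{-c/\lambda}$. The constant $c$ was chosen for ease of checking, and is too conservative to guide the choice of $\lambda$ in practice.

## Appendix

We define a sum of weights $W(k)$ and show that, with high probability, it stays below one from instant $T$ onward. We then observe that $W(k)<1$ makes every automaton pursue its optimal action.

Put $\theta=d_m-\Delta/2\in(0,1)$ and $h=\Delta/4$. Let $s_m=-1$, and let $s_i=1$ for $i\ne m$. Then

$$s_i(d_i-\theta)\le-2h\qquad\text{for every } i. \tag{6}$$

Define

$$W_i(k)=\exp\big\{h\,s_i\,[R_i(k)-\theta Z_i(k)]\big\},\qquad W(k)=\sum_i W_i(k). \tag{7}$$

Thus $W(0)=r$. Also $0<W(k)\le re^{hk}$, so all expectations below are finite.

*Lemma 1:* For every $\lambda\in(0,1)$,

$$\operatorname{Prob}[\,W(k)\ge1\text{ for some }k\ge T\,]\le re^{-c/\lambda}.$$

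*Proof:* A play of tuple $i$ at instant $k$ changes only the weight $W_i$. It multiplies this weight by $e^x$, where $x=hs_i(B(k)-\theta)$. Since $|x|\le h\le 1$, we have $e^x\le1+x+x^2\le 1+x+h^2$. By (6),

$$E[e^x\mid\mathcal F_k,\ a(k)=i]\le1-2h^2+h^2=1-h^2 .$$

Tuple $i$ is played with conditional probability $P_i(k)$, and therefore

$$E[W(k+1)\mid\mathcal F_k]\le\sum_i\big(1-h^2P_i(k)\big)W_i(k)\le W(k). \tag{8}$$

For $k<T$ we have $Nk\lambda<1/2$. Each action probability retains at least a fraction $1-\lambda$ of its value in (2), so for these $k$,

$$P_i(k)\ge q(1-\lambda)^{Nk}\ge q(1-Nk\lambda)\ge q/2 .$$

Taking expectations in (8) for $k=0,\dots,T-1$ gives

$$EW(T)\le r\,(1-h^2q/2)^T\le r\,e^{-h^2q/(4N\lambda)}=re^{-c/\lambda}.$$

We finish with Ville's stopping argument. Let $\tau$ be the first $k\ge T$ with $W(k)\ge1$, and let $\tau=\infty$ if there is none. The event $\{\tau>k\}$ is determined by $\mathcal F_k$, so (8) shows that $EW(\min\{k,\tau\})$ is nonincreasing for $k\ge T$. Since $W$ is positive and $W(\tau)\ge1$ when $\tau$ is finite,

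$$\operatorname{Prob}[\tau\le k]\le EW(\min\{k,\tau\})\le EW(T).$$

Letting $k\to\infty$ proves the lemma. ∎

*Lemma 2:* If $W(k)<1$, then $H_n(k)=m_n$ for every $n$.

*Proof:* Every weight is below one, so every exponent in (7) is negative. In particular, every tuple has been played, because an unplayed tuple has exponent zero. Dividing each exponent by $hZ_i(k)$ gives

$$\hat d_m(k)>\theta>\hat d_i(k)\qquad\text{for all } i\ne m .$$

By (1), $\hat E^n_{m_n}(k)>\theta>\hat E^n_j(k)$ for all $j\ne m_n$. ∎

*Proof of Theorem 1:* By the two lemmas, with probability at least $1-re^{-c/\lambda}$ we have $H_n(k)=m_n$ for all $k\ge T$ and all $n$. On this event, each update (2) from instant $T$ onward multiplies $1-p^n_{m_n}$ by $1-\lambda$. Hence

$$\operatorname{Prob}\big[\,1-p^n_{m_n}(k)\le e^{-\lambda(k-T)}\ \text{ for all }k\ge T\text{ and all }n\,\big]\ge1-re^{-c/\lambda}. \tag{9}$$

With the choices (5), $\lambda<\lambda^*$ gives $re^{-c/\lambda}<\delta$, and $k>K_0$ gives $e^{-\lambda(k-T)}<\varepsilon$. Thus (3) holds. ∎
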